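# Lattice points and the exact order of finite difference schemes for semilinear elliptic optimal control with box constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much accuracy can be extracted from a finite difference discretization of a semilinear elliptic control problem when the control bounds are active. Under a nonresonance condition on the boundary of the active set, the error contains a term of order $h^{5/2}$ that does not depend on the stencil. This term is the response of the linearized optimality system to point sources. The sources sit where the boundary has rational slope, and their strengths are values of the Hurwitz zeta function. Consequently, the extrapolated five-point scheme, the compact nine-point scheme and sine collocation all have order exactly $5/2$. No extrapolation with fixed weights exceeds this order, even without nonresonance. We then remove the obstruction by replacing the scalar projection with a smooth function. The resulting controls converge with order four on uniform grids.

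**Keywords:** Optimal control; Finite difference method; Error expansion; Richardson extrapolation; Lattice points

## 1. Introduction

Let $\Omega=(0,1)^2$ and $\alpha>0$. Given functions $f,y_d$ and a nondecreasing nonlinearity $S$, consider the problem
$$
\min_u\ \tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\alpha2\|u\|_{L^2(\Omega)}^2 \tag{1.1}
$$
subject to
$$
-\Delta y+S(y)=f+u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\qquad u_a\le u\le u_b. \tag{1.2}
$$

Chen and Chen [1], following Liu and Xiao [2], eliminate the control by the projection formula and discretize the optimality system with the five-point stencil. They solve the discrete system to high precision on three nested grids by an inexact semismooth Newton–GMRES method. Both of their examples have infinite bounds. We ask how much accuracy such grid solutions contain when the bounds are active. For smooth solutions, Richardson extrapolation raises the order from two to four. With active bounds, however, the control has a kink along an unknown curve that cuts through the grid.

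Second order is well understood. Borzì and Kunisch [3] analyzed the five-point scheme for linear problems. For linear finite elements, Hinze [4] obtained second order by variational discretization, and Meyer and Rösch [5] by post-processing.

Higher order is harder. Borzì [6] studied fourth-order difference schemes for constrained problems, but a truncation error analysis gives the full order only under smoothness that active bounds destroy. Higher-order variational discretization requires integration over curved active sets [7]. Rösch and Wachsmuth [8] impose the bounds only at nodes and reach orders up to four on locally refined meshes. To our knowledge, the exact order of nodal high-order schemes on uniform grids has not been determined, and order four has not been proved for any such scheme with active bounds.

Our tools come from two other subjects. Poisson summation combined with stationary phase is the classical method for counting lattice points in ovals [9, 10]. Almost periodic remainders appear there in [11], and arithmetic conditions at inflection points in [12]. Zeta values in quadrature errors go back to Navot [13]. Smoothing with vanishing moments was used for rough initial data by Kreiss, Thomée and Widlund [14], and for integrals cut off at a Fermi surface by Methfessel and Paxton [15]. The analysis of the latter method by Cancès et al. [16] is the closest precedent for our remedy.

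This paper makes three contributions.

1. We derive an error expansion with an explicit term of order $h^{5/2}$ (Theorems 4.1 and 4.2).
2. We prove that neither a better stencil nor extrapolation with fixed weights can exceed order $5/2$, for any regular switching curve (Theorem 4.3).
3. We prove that changing one scalar function restores order four for the control. The grid and the sparsity pattern stay the same, and the curve need not be located (Theorem 4.4).

Section 2 describes the optimality system and the schemes. Section 3 presents the method and its consistency and stability. Section 4 proves the main theorems, and Section 5 gives two analytic examples.

## 2. The optimality system and its nodal discretization

Let $\Phi(t)=\max\{u_a,\min\{u_b,t\}\}$, and let $K$ be the inverse of $-\Delta$ with zero boundary values. The first-order conditions [17] state that $u=\Phi(p/\alpha)$, where $z=(y,p)$ solves
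$$
z=KN(z),\qquad N(z)=\big(f-S(y)+\Phi(p/\alpha),\ \ y_d-y-S'(y)p\big). \tag{2.1}
$$
Superscripts $y$ and $p$ denote the two components of a pair. Fix a solution $z\in(H^2\cap H_0^1)^2$ and put
$$
q=p/\alpha,\qquad \mathcal I=\{u_a<q<u_b\},\qquad \chi=\mathbf 1_{\mathcal I},\qquad \Gamma=\{q=u_a\}\cup\{q=u_b\},
$$
$$
a=S'(y),\qquad w=1+S''(y)p,\qquad M=\begin{pmatrix}-a&\chi/\alpha\\-w&-a\end{pmatrix}.
$$
Let $\mathcal X$ be the set of $v\in H^3(\Omega)\cap H_0^1(\Omega)$ for which $\Delta^2v$ is a finite measure on $\Omega$. The following is assumed throughout.

**Assumption 2.1.**

- (i) $S\in C^\infty(\mathbb R)$, $S(0)=0$, $S'\ge0$, and $u_a<0<u_b$ are constants.
- (ii) $f,y_d\in\mathcal X$, and $y_d\in W^{3,r}_{\rm loc}(\Omega)$ for all $r<\infty$.
- (iii) $\Gamma\ne\emptyset$, and $\nabla q\ne0$ on $\Gamma$.
- (iv) $1-KM$ is injective on $L^2(\Omega)^2$.

Condition (ii) holds for $f,y_d\in H^4\cap H_0^1$. Condition (iv) holds if $w\ge0$, the type of positivity condition used in [1, 2]. Indeed, a null vector $(Y,P)$ satisfies $(wY,Y)+\alpha^{-1}(\chi P,P)=0$, which gives successively $\chi P=0$, $Y=0$ and $P=0$. By the Fredholm alternative, $R=(1-KM)^{-1}$ is bounded on $L^2(\Omega)^2$.

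For $k\in\mathbb Z^2$ let
$$
\phi_k=2\sin(\pi k_1x_1)\sin(\pi k_2x_2),\qquad \lambda_k=\pi^2|k|^2,\qquad \hat v_k=(v,\phi_k).
$$
The space $\mathcal H^s$ has the norm $\|v\|_s^2=\sum_{k_1,k_2\ge1}\lambda_k^s|\hat v_k|^2$, and $\|\cdot\|=\|\cdot\|_0$. In particular, $\mathcal H^1=H_0^1$ and $\mathcal H^2=H^2\cap H_0^1\subset C(\bar\Omega)$. Multiplication by an $H^2$ function is bounded on $\mathcal H^2$, and hence on $\mathcal H^{-2}$.

**Lemma 2.1.** *We have $y\in\mathcal H^3$ and $p\in\mathcal H^4\cap W^{5,r}_{\rm loc}$ for all $r<\infty$. The set $\Gamma$ is a finite union of disjoint closed $C^4$ curves in $\Omega$, and*
$$
\Delta u=\chi\Delta q+\sigma\,ds|_\Gamma,\qquad
\sigma=\begin{cases}|\nabla q|&\text{on }\{q=u_a\},\\-|\nabla q|&\text{on }\{q=u_b\}.\end{cases} \tag{2.2}
$$
*Moreover, $u\in\mathcal H^s$ for $s<3/2$, and $y$, $Ku$, $f-S(y)$ and $N^p(z)$ belong to $\mathcal X$.*

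*Proof.* Since $N^p(z)\in\mathcal H^2$, we have $p\in\mathcal H^4$. Thus $u$ is Lipschitz, $N^y(z)\in W_0^{1,r}$, and $y\in\mathcal H^3\cap W^{3,r}_{\rm loc}$. It follows that $N^p(z)\in W^{3,r}_{\rm loc}$ and $p\in W^{5,r}_{\rm loc}$.

The implicit function theorem gives the description of $\Gamma$. The identity $\nabla u=\chi\nabla q$ gives (2.2). It also gives $u\in\mathcal H^s$, because $1-\chi$ has compact support and belongs to $H^{s-1}$. Hence $Ku,y,p\in\mathcal X$.

Finally, let $F$ be smooth with $F(0,0)=0$. Then $F(y,p)\in H^3\cap H_0^1$, and $\Delta^2F(y,p)$ differs from $F_y\Delta^2y+F_p\Delta^2p$ by an integrable function. So $F(y,p)\in\mathcal X$. ∎

Let $h=1/n$, $\Lambda_n=\{1,\dots,n-1\}^2$ and $V_h=\operatorname{span}\{\phi_k:k\in\Lambda_n\}$. With sums over the interior nodes $h\Lambda_n$, define
$$
(v,\eta)_h=h^2\sum v\eta,\qquad \|v\|_h^2=(v,v)_h,\qquad |v|_h=h^2\sum|v|.
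$$
The discrete and continuous inner products agree on $V_h$. We identify a grid function $v$ with its interpolant $I_hv\in V_h$, and write $\Pi_h$ for the orthogonal projection onto $V_h$. Constants $C,c>0$ are independent of $h$.

**Definition 2.1.** A *nodal scheme* is a system $z_h=K_hN(z_h)$, where
$$
K_hv=\sum_{k\in\Lambda_n}K_{h,k}\,(v,\phi_k)_h\,\phi_k
$$
and, for a bounded sequence $(b_k)$ independent of $h$,
$$
0<K_{h,k}\le C\lambda_k^{-1},\qquad |K_{h,k}-\lambda_k^{-1}-h^2b_k|\le Ch^4\lambda_k. \tag{2.3}
$$
We define the operator $B$ by $B\phi_k=b_k\phi_k$.

Put $l_i=4h^{-2}\sin^2(\pi k_ih/2)$ and $l=l_1+l_2$. Taylor expansion verifies (2.3) in the following cases.

| Scheme | $K_{h,k}$ | $b_k$ |
|---|---|---|
| Five-point scheme [1, (2.7)] | $1/l$ | $(k_1^4+k_2^4)/\big(12(k_1^2+k_2^2)^2\big)$ |
| Compact nine-point scheme | $(1-h^2l/12)/(l-h^2l_1l_2/6)$ | $0$ |
| Sine collocation | $1/\lambda_k$ | $0$ |

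From (2.3) and $\sum\lambda_k^{-2}<\infty$ we obtain
$$
\begin{gathered}
\|K_hv\|_s\le C\|I_hv\|_{s-2},\qquad \|K_hv\|_\infty\le C\|v\|_h,\qquad \|K_hv\|\le C|v|_h,\\
\|(K_h\Pi_h-K)v\|+h\|(K_h\Pi_h-K)v\|_\infty\le Ch^2\|v\|.
\end{gathered} \tag{2.4}
$$
For $v\in\mathcal H^s$ with $s>1$, we use the standard aliasing formula and interpolation estimate
$$
(v,\phi_k)_h=\sum_{m\in\mathbb Z^2}\hat v_{k+2nm}\quad(k\in\Lambda_n),\qquad
\|v-I_hv\|+h\|v-I_hv\|_\infty\le Ch^s\|v\|_s. \tag{2.5}
$$
The same estimate holds for $\Pi_h$. On $V_h$ we have the inverse inequalities $\|v\|_{s+1}\le Ch^{-1}\|v\|_s$ and $\|v\|_\infty\le Ch^{-1}\|v\|$. Note also that $|\xi+2nm|\ge n|m|$ for $\xi\in[0,n]^2$ and $m\in\mathbb Z^2$.

## 3. Extrapolated nodal schemes with a smoothed projection

Fix $\gamma\in(4/5,1)$ and a function $\omega\in C_c^\infty(-1,1)$ with $\int\omega=1$ and $\int t^j\omega(t)\,dt=0$ for $1\le j\le5$. For $\varepsilon\ge0$ set
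$$
\Phi_\varepsilon(t)=\int\Phi(t-\varepsilon s)\,\omega(s)\,ds .
$$
This function equals $\Phi$ except within distance $\varepsilon$ of $u_a$ and $u_b$. For $\varepsilon>0$ it satisfies $|\Phi_\varepsilon^{(j)}|\le C_j\varepsilon^{1-j}$ for all $j\ge1$. Let $N_\varepsilon$ be $N$ with $\Phi$ replaced by $\Phi_\varepsilon$, and consider
$$
z_h=K_hN_\varepsilon(z_h). \tag{3.1}
$$
We call (3.1) *plain* if $\varepsilon=0$ and *smoothed* if $\varepsilon=h^\gamma$.

> **Algorithm 1.** Choose a plain or smoothed nodal scheme and real weights $c_1,\dots,c_J$ with sum one.
>
> 1. For each $j$ with $c_j\neq0$, solve (3.1) with mesh size $h/j$.
> 2. Form $\tilde z_h=(\tilde y_h,\tilde p_h)=\sum_jc_jz_{h/j}$.
> 3. Return the admissible control $\tilde u_h=\Phi(\tilde p_h/\alpha)$.

**Remark 3.1.** The choice $J=1$ means no extrapolation, and $(c_1,c_2)=(-1/3,4/3)$ is Richardson extrapolation. Smoothing changes the Newton matrix of [1] only by replacing the entries of $\partial\Phi$ with those of $\Phi_\varepsilon'$. The solution meant in Step 1 is the one near $z$ given by Lemma 3.6.

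All consistency estimates use the identity
$$
\begin{aligned}
K_h\tilde v-I_hKv-h^2Bv={}&K_h(I_h\tilde v-\Pi_hv)+(K_h-K-h^2B)\Pi_hv\\
&+(\Pi_h-I_h)Kv-h^2B(1-\Pi_h)v.
\end{aligned} \tag{3.2}
$$
By (2.3) and (2.5), the last three terms are $O(h^{s+2})$ in $L^2$ when $v\in\mathcal H^s$ and $s\in\{1,2\}$.

**Lemma 3.1.** *If $v\in\mathcal X$, then*
$$
\|(I_h-\Pi_h)v\|_{-2}+\|K_hv-I_hKv-h^2Bv\|\le Ch^4 .
$$

*Proof.* By (3.2) and (2.4), it suffices to bound the first term. Green's formula gives
$$
\hat v_j=\lambda_j^{-2}\Big(\int_\Omega\phi_j\,d(\Delta^2v)+\int_{\partial\Omega}\Delta v\,\partial_\nu\phi_j\,ds\Big).
$$
We sum over $j=k+2nm$ with $m\ne0$. The first integral is bounded, so it contributes $O(h^4)$ uniformly in $k$. This suffices because $\sum\lambda_k^{-2}<\infty$.

A vertical side of $\Omega$ contributes $\pm j_1\lambda_j^{-2}A(j_2)$. Here $A\in\ell^2(\mathbb Z)$, since $\Delta v$ has an $L^2$ trace, and the sign depends only on the parity of $k_1$. Replacing $j_1$ by $2nm_1$ in $j_1\lambda_j^{-2}$ causes an error of at most $Ck_1(n|m|)^{-4}$. The modified terms are odd in $m_1$ and cancel. By Minkowski's inequality, the contribution of this side to the norm is at most
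$$
Ch^4\sum_{m\ne0}|m|^{-4}\Big(\sum_{k\in\Lambda_n}k_1^{-2}|A(k_2+2nm_2)|^2\Big)^{1/2}\le Ch^4 .
$$
The horizontal sides are treated in the same way. ∎

The control does not belong to $\mathcal X$. To describe its aliasing error, introduce the Green function of the unit torus and a measure on $\Gamma$:
$$
g(x)=\sum_{m\in\mathbb Z^2\setminus\{0\}}\frac{e^{2\pi im\cdot x}}{4\pi^2|m|^2},\qquad
\mu_n=-g(nx)\,\sigma(x)\,ds|_\Gamma . \tag{3.3}
$$
The partial sums over discs converge in $H^{3/4}_{\rm loc}$. By the trace theorem, they can therefore be integrated termwise on $\Gamma$.

**Lemma 3.2.** *We have $\|\mu_n\|_{-1}\le C$ and*
$$
\|K_hu-I_hKu-h^2Bu-h^2K\mu_n\|\le Ch^3 .
$$

*Proof.* The only singularities of $g$ are logarithmic ones on $\mathbb Z^2$. Hence
$$
|g(nx)|\le C\big(1+|\log\operatorname{dist}(nx_i,\mathbb Z)|\big),\qquad i=1,2.
$$
The curve $\Gamma$ is a finite union of Lipschitz graphs over the coordinate axes, so $\|g(n\,\cdot)\|_{L^2(\Gamma)}\le C$. The trace theorem gives the first claim.

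By (2.2),
$$
\hat u_j=-\lambda_j^{-1}\big((\chi\Delta q,\phi_j)+\sigma_j\big),\qquad \sigma_j=\int_\Gamma\sigma\phi_j\,ds .
$$
Integration by parts on $\mathcal I$ gives $|(\chi\Delta q,\phi_j)|\le C/|j|$. This part contributes $O(h^3)$ to $\sum_{m\ne0}\hat u_{k+2nm}$, uniformly in $k$.

For the other part, we have
$$
\sum_{k\in\Lambda_n}|k|^{-2}|\sigma_{k+2nm}|^2\le C\qquad\text{for all }m,n. \tag{3.4}
$$
To see this, let $\sum|d_k|^2\le1$. The function $\sum_k d_k|k|^{-1}\phi_{k+2nm}$ is a sum of four terms, each a unimodular factor times a trigonometric polynomial of bounded $H^1$ norm. Its $L^2(\Gamma)$ norm is therefore bounded, and (3.4) follows by duality.

Now $|\lambda_{k+2nm}^{-1}-\lambda_{2nm}^{-1}|\le C|k|(n|m|)^{-3}$. By (3.4), up to an error $O(h^3)$ in $\mathcal H^{-2}$, the coefficients of $(I_h-\Pi_h)u$ are
$$
-h^2\sum_{m\ne0}\frac{\sigma_{k+2nm}}{4\pi^2|m|^2}=h^2\langle\mu_n,\phi_k\rangle .
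$$
The equality holds because $\phi_{k+2nm}$ and $\phi_ke^{2\pi inm\cdot x}$ have the same average over the sign changes of $m_1$ and $m_2$. Thus
$$
\|(I_h-\Pi_h)u-h^2\Pi_h\mu_n\|_{-2}\le Ch^3.
$$
By (2.3), $\|(K_h\Pi_h-K)\mu_n\|\le Ch\|\mu_n\|_{-1}$. The second claim now follows from (3.2). ∎

**Lemma 3.3.** *For $d\in V_h$ and $b\in\{a,w\}$,*
$$
\begin{gathered}
\|(K_h-K)(bd)\|\le Ch^2\|d\|,\qquad \|(K_h-K)(bd)\|_\infty\le Ch\|d\|_1,\\
\|(K_h-K)(\chi d)\|\le Ch\|d\|_2 .
\end{gathered}
$$

*Proof.* Write $K_h-K=K_h(I_h-\Pi_h)+(K_h\Pi_h-K)$. The second operator is covered by (2.4). For $\eta\in V_h$,
$$
|(bd,\eta)_h-(bd,\eta)|=|(d,(I_h-1)(b\eta))|\le Ch^2\|d\|\,\|\eta\|_2 ,
$$
which proves the first estimate. The second follows from
$$
\|(I_h-\Pi_h)(bd)\|\le Ch^2\|d\|_2\le Ch\|d\|_1.
$$

For the third, put $v=d\eta$, so that $\|v\|_2\le C\|d\|_2\|\eta\|_2$. On a grid cell $Q$, Morrey's inequality gives $\operatorname{osc}_Qv\le Ch^{1/2}\|\nabla v\|_{L^4(Q)}$. Only $O(1/h)$ cells meet $\Gamma$. Hölder's inequality therefore yields
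$$
|(\chi,v)_h-(\chi,v)|\le h^2\sum_Q\operatorname{osc}_Qv+Ch\|v\|_\infty\le Ch\|v\|_2 .\qquad∎
$$

**Lemma 3.4.** *Let $\varepsilon=h^\gamma$, $u_\varepsilon=\Phi_\varepsilon(q)$ and $\chi_\varepsilon=\Phi_\varepsilon'(q)$. For small $h$ and all $d\in V_h$,*
$$
\|I_hu_\varepsilon-u\|_{-4}\le Ch^4,\qquad \|K_h(\chi_\varepsilon d)-K(\chi d)\|\le Ch^2\|d\|_2 .
$$

*Proof.* We first estimate the smoothing error. By the moment conditions,
$$
V(t)=\frac1{5!}\Big(\int(t-s)_+^5\,\omega(s)\,ds-t_+^5\Big)
$$
is supported in $[-1,1]$. It belongs to $W^{5,\infty}$, and
$$
\Phi_\varepsilon(t)-\Phi(t)=\varepsilon V^{(4)}\Big(\frac{t-u_a}\varepsilon\Big)-\varepsilon V^{(4)}\Big(\frac{t-u_b}\varepsilon\Big).
$$
Near $\Gamma$ define $L\eta=-\operatorname{div}(\eta\nabla q/|\nabla q|^2)$. Since $q\in H^5_{\rm loc}$, the operator $L^j$ maps $H^j$ boundedly to $L^2$ there for $j\le4$. For $t_0\in\{u_a,u_b\}$ and $(i,j)=(4,4)$ or $(5,2)$, integration by parts gives
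$$
\int V^{(i)}\Big(\frac{q-t_0}\varepsilon\Big)\eta\,dx=\varepsilon^j\int V^{(i-j)}\Big(\frac{q-t_0}\varepsilon\Big)L^j\eta\,dx .
$$
The integrands are supported in a strip of area $O(\varepsilon)$. By the Cauchy–Schwarz inequality,
$$
\|u_\varepsilon-u\|_{-4}\le C\varepsilon^{11/2}\le Ch^4,\qquad
\|\chi_\varepsilon-\chi\|_{-2}\le C\varepsilon^{5/2}\le Ch^2. \tag{3.5}
$$

Next we estimate the interpolation error. The function $\Theta(t)=\Phi_\varepsilon(t)-t$ vanishes on a fixed interval $[-2t_1,2t_1]$. Choose $\vartheta\in C_c^\infty(\Omega;[0,1])$ equal to one where $|q|\ge t_1$. Then $\Theta^{(i)}(q)=\Theta^{(i)}(\vartheta q)$ for $i=0,1$.

Let $\bar q$ be the convolution of $\vartheta q$ with $\varepsilon^{-2}\omega(x_1/\varepsilon)\omega(x_2/\varepsilon)$. Choose $\beta<1$ with $\gamma(4+\beta)\ge4$. Since $\vartheta q\in C^{4,\beta}$,
$$
\|\bar q-\vartheta q\|_\infty\le C\varepsilon^{4+\beta}\le Ch^4,\qquad \|D^j\bar q\|_\infty\le C_j\varepsilon^{1-j}\quad(j\ge1).
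$$
For $i=0,1$, the function $\Theta^{(i)}(\bar q)$ lies in $C_c^\infty(\Omega)$, and its derivatives of order $j$ are $O(\varepsilon^{-j})$. Its interpolation error is thus $O((h/\varepsilon)^j)$, which is $O(h^4)$ for $j\ge4/(1-\gamma)$. It differs uniformly from $\Theta^{(i)}(q)$ by $O(\varepsilon^{-i}h^4)$. Using $\|(1-I_h)v\|\le2\|v\|_\infty$ and $q\in\mathcal H^4$, we obtain
$$
\|(1-I_h)u_\varepsilon\|\le Ch^4,\qquad \|(1-I_h)(\chi_\varepsilon-1)\|\le Ch^3. \tag{3.6}
$$

The first claim follows from (3.5) and (3.6). For the second, take $\eta\in V_h$ and $v=d\eta$. Since $(d,\eta)_h=(d,\eta)$,
$$
(\chi_\varepsilon d,\eta)_h-(\chi d,\eta)=\big(I_h(\chi_\varepsilon-1),I_hv\big)-(\chi-1,v).
$$
By (2.5), (3.5) and (3.6), this is $O(h^2\|d\|_2\|\eta\|_2)$. Now apply (2.4). ∎

We collect these estimates for the consistency error $\rho=K_hN_\varepsilon(z)-I_hz\in V_h^2$.

**Lemma 3.5.** *The consistency error satisfies*
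$$
\|\rho^p-h^2BN^p(z)\|\le Ch^4\qquad\text{(both schemes)}, \tag{3.7}
$$
$$
\|\rho^y-h^2BN^y(z)-h^2K\mu_n\|\le Ch^3\qquad\text{(plain scheme)}, \tag{3.8}
$$
$$
\|\rho^y-h^2BN^y(z)\|_{-2}\le Ch^4\qquad\text{(smoothed scheme)}. \tag{3.9}
$$
*In both cases $\|\rho^y\|+\|\rho^p\|_2\le Ch^2$. For the plain scheme, also $\|\rho^y\|_1\le Ch^2$.*

*Proof.* Lemma 3.1 applies to $N^p(z)$ and to $f-S(y)$. Together with Lemma 3.2, this gives (3.7) and (3.8).

For (3.9), use (3.2) with $\tilde v=u_\varepsilon$ and $v=u$, in the norm of $\mathcal H^{-2}$. The first term is $O(h^4)$ by Lemma 3.4. The third is $O(h^4)$ by Lemma 3.1 applied to $Ku$. The other two are bounded by $Ch^4\|u\|$.

The last assertions follow by applying $\Pi_h$ and the inverse inequalities to (3.7)–(3.9). ∎

**Lemma 3.6.** *There is $\delta>0$ such that, for small $h$, the plain and the smoothed scheme each have exactly one solution with $\|z_h-I_hz\|_\infty\le\delta$. The error $e=z_h-I_hz$ satisfies*
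$$
\|e^y\|+\|e^p\|_2\le Ch^2 .
$$
*For the plain scheme, also $\|e^y\|_1\le Ch^2$.*

*Proof.* For $v\in V_h^2$ put $d=K_hMv$ and $r=v-d$. Then $\|d\|_2\le C\|v\|$ and
$$
(1-KM)d=K_hMr+(K_h-K)Md .
$$
Lemma 3.3 gives $\|v\|\le C\|r\|+Ch\|v\|$. Also $\|v\|_\infty\le\|r\|_\infty+C\|v\|$. Hence, for small $h$, the inverse of $1-K_hM$ on $V_h^2$ is uniformly bounded in both $\|\cdot\|$ and $\|\cdot\|_\infty$.

Set $W(e)=N_\varepsilon(z+e)-N_\varepsilon(z)-Me$. System (3.1) is equivalent to
$$
e=(1-K_hM)^{-1}\big(\rho+K_hW(e)\big). \tag{3.10}
$$
On the ball $\|e\|_\infty\le\delta$ we have the pointwise bound $|W(e)-W(e')|\le E|e-e'|$, where
$$
E=C\delta+C\,\mathbf 1_{\{\operatorname{dist}(\cdot,\Gamma)\le C(\delta+\varepsilon)\}},\qquad
\|E\|_h\le C(\delta+\varepsilon+h)^{1/2}.
$$
By (2.4), for small $\delta$ and $h$ the map in (3.10) has Lipschitz constant at most $1/2$ in both norms. It preserves the ball because $\|\rho\|_\infty\le Ch$. Its unique fixed point satisfies $\|e\|\le C\|\rho\|$.

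Finally, $e-\rho=K_h[N_\varepsilon(z+e)-N_\varepsilon(z)]$, so $\|e-\rho\|_2\le C\|e\|$. Lemma 3.5 gives the stated bounds. ∎

## 4. Convergence analysis

We first expand the error of the plain scheme, then prove the order barrier, and finally treat the smoothed scheme. Define
$$
\|v\|_*=\|v^y\|+\|v^p\|_\infty,\qquad \|v\|_\dagger=\|v^y\|_{-2}+\|v^p\|.
$$
The identities $R=1+KMR=1+RKM$ show that $R$ is bounded in both norms. Put
$$
z_2=(y_2,p_2)=RBN(z),\qquad T\mu=R(K\mu,0).
$$
Then $p_2\in\mathcal H^2$ and $\|T\mu\|_*\le C\|\mu\|_{-2}$. The pair $(Y,P)=T\mu$ solves the linearized optimality system
$$
(-\Delta+a)Y-\alpha^{-1}\chi P=\mu,\qquad (-\Delta+a)P+wY=0. \tag{4.1}
$$

**Theorem 4.1.** *Every plain nodal scheme satisfies*
$$
\|z_h-z-h^2z_2-h^2T\mu_n\|_*\le Ch^3 .
$$

*Proof.* By (3.10),
$$
(1-KM)e=\rho+(K_h-K)Me+K_hW(e).
$$
Estimates (3.7) and (3.8) give
$$
\|\rho-h^2BN(z)-h^2(K\mu_n,0)\|_*\le Ch^3 .
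$$
For the second component we have used the inverse inequality and $\|(1-\Pi_h)BN^p(z)\|_\infty\le Ch$. Lemmas 3.3 and 3.6 give $\|(K_h-K)Me\|_*\le Ch^3$.

The smooth part of $W(e)$ is $O(|e|^2)$. The part caused by $\Phi$ is $O(h^2)$ and is supported within distance $Ch^2$ of $\Gamma$, where there are $O(1/h)$ nodes. Therefore
$$
|W^y(e)|_h\le Ch^3,\qquad \|W^p(e)\|_h\le C\|e\|_\infty\|e\|\le Ch^3 .
$$
By (2.4), $\|K_hW(e)\|_*\le Ch^3$. Apply $R$ and use $\|z-I_hz\|_*\le Ch^3$. ∎

It remains to understand $\mu_n$. Let $\kappa$ be the absolute curvature of $\Gamma$. Let $\Gamma_{\mathbb Q}$ be the countable set of points where $\kappa>0$ and the normal is parallel to an integer vector. For $x\in\Gamma_{\mathbb Q}$, let $m_x$ be the primitive integer normal pointing away from the centre of curvature, and put
$$
t_x=m_x\cdot x,\qquad \beta_x=\frac{\sigma(x)}{\kappa(x)^{1/2}|m_x|^{5/2}} .
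$$
Define
$$
\psi(t)=-\frac1{2\pi^2}\sum_{j\ge1}\frac{\cos(2\pi jt-\pi/4)}{j^{5/2}},\qquad
\nu_n=\sum_{x\in\Gamma_{\mathbb Q}}\beta_x\,\psi(nt_x)\,\delta_x . \tag{4.2}
$$
By Hurwitz's formula, $\psi(t)=\frac{4\sqrt2}{3}\,\zeta(-\tfrac32,t)$ for $0<t\le1$.

**Definition 4.1.** The curve $\Gamma$ is *nonresonant* if its signed curvature has only simple zeros, and the unit tangent $\tau$ at each zero satisfies
$$
\sum_{m\in\mathbb Z^2\setminus\{0\}}|m|^{-2}|m\cdot\tau|^{-1/2}<\infty .
$$

Integration over $\tau$ shows that almost every direction satisfies this condition. Curves with nonvanishing curvature are always nonresonant.

**Lemma 4.1.** *If $\Gamma$ is nonresonant, then $\sum_x|\beta_x|<\infty$ and $\|n^{1/2}\mu_n-\nu_n\|_{-2}\to0$.*

*For arbitrary $\Gamma$, let $\eta\in C_c^\infty(\Omega)$ have support disjoint from $\{\kappa=0\}$. Then $\sum_{x\in\operatorname{supp}\eta}|\beta_x|<\infty$ and $\langle n^{1/2}\mu_n-\nu_n,\eta\rangle\to0$.*

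*Proof.* We use van der Corput's bounds [18, Ch. VIII]. On any interval, $|\int e^{it\theta}ds|\le C(tb)^{-1}$ if $\theta'$ is monotone and $|\theta'|\ge b$. Likewise, $|\int e^{it\theta}ds|\le C(tb)^{-1/2}$ if $|\theta''|\ge b$.

Suppose that $\Gamma$ is nonresonant. For $m\ne0$, put $t=2\pi n|m|$ and $\theta(s)=m\cdot x(s)/|m|$, where $s$ is arc length. Let $d_m$ be the minimum of $|m\cdot\tau|/|m|$ over the zeros of $\kappa$, with $d_m=1$ if there are none. By hypothesis,
$$
\sum_{m\ne0}|m|^{-5/2}d_m^{-1/2}<\infty. \tag{4.3}
$$

Divide $\Gamma$ into finitely many arcs on which the tangent turns monotonically through at most $\pi/8$. Arrange that each closed arc contains at most one zero of $\kappa$, as an endpoint. On each arc, one of the following cases occurs.

- We have $|\theta'|\ge1/2$ throughout. Integration by parts gives the bound $C/t$.
- We have $|\theta''|\ge\kappa/2$, and $\kappa$ has no zero. The bound is $Ct^{-1/2}$.
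- The derivative $\theta'$ is monotone and $|\theta''|\ge\kappa/2\ge cs$, with a zero of $\kappa$ at $s=0$. For $s\le c'd_m$ we have $|\theta'|\ge d_m/2$, so this part contributes at most $C\min\{d_m,(td_m)^{-1}\}\le Ct^{-1/2}$. The rest contributes at most $C(td_m)^{-1/2}$.

These bounds also hold on all subarcs. Integrating by parts against the amplitude gives
$$
n^{1/2}\Big|\int_\Gamma e^{2\pi inm\cdot x}\sigma\eta\,ds\Big|\le C(|m|d_m)^{-1/2}\|\eta\|_{W^{1,1}(\Gamma)}. \tag{4.4}
$$
Each arc has at most one critical point of $\theta$, and $\kappa\ge cd_m$ at that point. Thus (4.3) implies $\sum|\beta_x|<\infty$.

For fixed $m$ and smooth $\eta$, the method of stationary phase [19, Ch. 3] gives
$$
n^{1/2}\int_\Gamma e^{2\pi inm\cdot x}\sigma\eta\,ds
=\sum_{x:\ m=jm_x,\ j\in\mathbb Z}\frac{\sigma(x)\eta(x)}{(|m|\kappa(x))^{1/2}}\,
e^{2\pi ijnt_x-\frac{i\pi}4\operatorname{sgn}j}+o(1).
$$
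Multiply by $-(4\pi^2|m|^2)^{-1}$ and sum over $m$. By (4.3) and (4.4), dominated convergence yields $\langle n^{1/2}\mu_n-\nu_n,\eta\rangle\to0$.

These differences are bounded in the dual of $W^{1,1}(\Gamma)$, and the restriction $\mathcal H^2\to W^{1,1}(\Gamma)$ is compact. They therefore converge to zero in the norm of $\mathcal H^{-2}$.

For the second assertion, only arcs with $\kappa\ge c$ are involved, and the same proof applies with $d_m=1$. ∎

**Theorem 4.2 (error expansion).** *If $\Gamma$ is nonresonant, every plain nodal scheme satisfies*
$$
z_h=z+h^2z_2+h^{5/2}\,T\nu_n+o(h^{5/2})
$$
*in the norm $\|\cdot\|_*$. The sequence $T\nu_n$ is bounded and does not depend on the scheme.*

*Proof.* Insert Lemma 4.1 into Theorem 4.1. ∎

The coefficient $T\nu_n$ oscillates with $n$. The next theorem shows that it cannot be cancelled.

**Theorem 4.3 (order barrier).** *Apply Algorithm 1 with any plain nodal scheme and any fixed weights. There are $c>0$ and a set $\mathcal N\subset\mathbb N$ of positive lower density with the following properties.*

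*(a) $\|\tilde z_h-z\|\ge ch^{5/2}$ for all large $n\in\mathcal N$.*

*(b) If $\Gamma$ is nonresonant and $w>0$, then $\|\tilde u_h-u\|\ge ch^{5/2}$ and $\|\tilde u_h-u\|_h\ge ch^{5/2}$ for all large $n\in\mathcal N$.*

*(c) If $\Gamma$ is nonresonant, and either $B=0$ or $\sum_jc_jj^{-2}=0$, then $\|\tilde z_h-z\|_*+\|\tilde u_h-u\|_\infty\le Ch^{5/2}$ for all large $n$.*

*Proof.* Part (c) follows from Theorem 4.2. For the lower bounds, put
$$
\bar c=\sum_jc_jj^{-2},\qquad \Psi(t)=\sum_jc_jj^{-5/2}\psi(jt),\qquad
\tilde\nu_n=\sum_x\beta_x\Psi(nt_x)\delta_x .
$$
The continuous periodic function $\Psi$ is not identically zero. Indeed, if $j_0$ is the least index with $c_{j_0}\neq0$, its Fourier coefficient at frequency $j_0$ is nonzero.

*Choice of $\mathcal N$.* A closed curve contains a short open arc $\Gamma_0$ on which $\kappa$ is bounded away from zero. Its normals pointing away from the centre of curvature generate an open cone. On that cone, the support function
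$$
H(\xi)=\max_{x\in\overline{\Gamma}_0}\xi\cdot x
$$
is differentiable, and different directions have different unique maximizers. At an integer vector in the cone, $H$ is an integer multiple of some $t_x$ with $x\in\Gamma_0\cap\Gamma_{\mathbb Q}$.

Take an integer vector $m$ in the cone and an integer vector $m'$ not parallel to it. For large integers $l$, the numbers
$$
H(lm+m')+H(lm-m')-2H(lm)
$$
are positive, because the maximizers differ. They tend to zero by homogeneity and differentiability. Hence the numbers $t_x$ on $\Gamma_0$ cannot all be rational with bounded denominators.

It follows that $\{nt_x:n\ge1,\ x\in\Gamma_0\cap\Gamma_{\mathbb Q}\}$ is dense modulo one. We can therefore choose $x_0\in\Gamma_0\cap\Gamma_{\mathbb Q}$ and $\delta_0>0$ such that
$$
\mathcal N=\{n:\ |\Psi(nt_{x_0})|>\delta_0\}
$$
is nonempty. This set has positive lower density, by periodicity if $t_{x_0}$ is rational and by equidistribution otherwise.

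*Proof of (a).* Choose $\eta\in C_c^\infty(\Omega;[0,1])$ with $\eta(x_0)=1$. The weights $\beta_x$ are summable near $x_0$. If the support of $\eta$ is small enough, the atom at $x_0$ dominates, and
$$
|\langle\tilde\nu_n,\eta\rangle|\ge\tfrac12\delta_0|\beta_{x_0}|\qquad(n\in\mathcal N). \tag{4.5}
$$
Suppose that $\|\tilde z_h-z\|=o(h^{5/2})$ along a sequence in $\mathcal N$. Apply $1-KM$ to the expansion of Theorem 4.1, and test the first component with $-\Delta\eta$. By Lemma 4.1,
$$
\bar c\,(BN^y(z),-\Delta\eta)+h^{1/2}\langle\tilde\nu_n,\eta\rangle=o(h^{1/2}).
$$
The first term is independent of $h$, so it must vanish. Then $\langle\tilde\nu_n,\eta\rangle\to0$, contrary to (4.5).

*Proof of (b).* Suppose that one of the two errors is $o(h^{5/2})$ along a sequence in $\mathcal N$. Pass to a subsequence on which $\Psi(nt_x)$ converges for every $x$. Then $\tilde\nu_n\to\nu$ in total variation, and $\nu(\{x_0\})\ne0$.

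Write $(Y,P)=T\nu$. Uniformly on compact subsets of $\mathcal I$, Theorem 4.2 gives
$$
\alpha(\tilde u_h-u)=h^2\bar c\,p_2+h^{5/2}P+o(h^{5/2}).
$$
Both $p_2$ and $P$ are continuous. For either norm, we conclude first that $\bar c\,p_2=0$ on $\mathcal I$, and then that $P=0$ on $\mathcal I$. By continuity, $P=0$ on $\Gamma$.

Testing the first equation of (4.1) with $P\in\mathcal H^2$ and using the second gives
$$
(wY,Y)+\alpha^{-1}(\chi P,P)=-\langle\nu,P\rangle=0 .
$$
Thus $Y=0$. The first equation of (4.1) now gives $\nu=0$, a contradiction. ∎

Smoothing removes the term of order $h^{5/2}$ and leaves the term of order $h^2$ unchanged.

**Theorem 4.4 (fourth-order convergence).** *Every smoothed nodal scheme satisfies*
$$
\|y_h-y-h^2y_2\|_{-2}+\|p_h-p-h^2p_2\|\le Ch^4 .
$$
*Consequently, if $B=0$ or $\sum_jc_jj^{-2}=0$, Algorithm 1 returns a control with*
$$
\|\tilde u_h-u\|_{L^2(\Omega)}\le Ch^4 .
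$$
*No condition on the curvature of $\Gamma$ is required.*

*Proof.* Let $M_\varepsilon$ be $M$ with $\chi$ replaced by $\chi_\varepsilon$, and put
$$
Z=N_\varepsilon(z+e)-N_\varepsilon(z)-M_\varepsilon e .
$$
Then
$$
(1-KM)e=\rho+(K_hM_\varepsilon e-KMe)+K_hZ .
$$
By (3.7) and (3.9), $\|\rho-h^2BN(z)\|_\dagger\le Ch^4$. By Lemmas 3.3, 3.4 and 3.6,
$$
\|K_hM_\varepsilon e-KMe\|\le Ch^2\big(\|e^y\|+\|e^p\|_2\big)\le Ch^4 .
$$

The part of $Z$ caused by $S$ is $O(|e|^2)$. The part caused by $\Phi_\varepsilon$ is bounded by $C\varepsilon^{-1}\|e^p\|_\infty^2\le C\varepsilon^{-1}h^4$. It is supported within distance $C\varepsilon$ of $\Gamma$, where there are $O(\varepsilon h^{-2})$ nodes because $\varepsilon\ge h$. Hence $|Z|_h\le Ch^4$, and (2.4) gives $\|K_hZ\|\le Ch^4$.

Applying $R$ yields $\|e-h^2z_2\|_\dagger\le Ch^4$. Lemma 3.1 and (2.5) give $\|z-I_hz\|_\dagger\le Ch^4$, which proves the expansion. The control estimate follows because $\Phi$ is nonexpansive. ∎

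## 5. Examples

Both examples are analytic. We report no computations.

### 5.1. Example 1

Let $S(y)=y^3$ and $f=0$. Take a nonnegative $q\in C_c^\infty(\Omega)$ that is radial about $x_c=(\frac12,\frac12)$. Suppose that $\{q=u_b\}$ is the circle of radius $1/4$, with $|\nabla q|=G>0$ on it. Let $y$ be the state for $u=\Phi(q)$, and set
$$
p=\alpha q,\qquad y_d=-\Delta p+3y^2p+y .
$$
The maximum principle gives $y\ge0$, so $w=1+6yp\ge1$. As in Lemma 2.1, $y$ and $y_d$ belong to $\mathcal X\cap W^{3,r}_{\rm loc}$. Thus Assumption 2.1 holds, and (4.2) becomes
$$
\nu_n=-\frac G2\sum_{m\ \mathrm{primitive}}|m|^{-5/2}\,
\psi\Big(n\Big[\frac{m_1+m_2}2+\frac{|m|}4\Big]\Big)\,\delta_{x_c+m/(4|m|)} .
$$

When $4$ divides $n$, the argument of $\psi$ for $m=(1,0)$ is an integer. Without extrapolation,
$$
\Psi(0)=\psi(0)=\tfrac{4\sqrt2}3\,\zeta(-\tfrac32)\ne0 .
$$
With Richardson extrapolation, $\Psi(0)=\frac13(2^{-1/2}-1)\psi(0)\neq0$. So $\mathcal N$ can be chosen to contain all multiples of four.

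On dyadic grids, the extrapolated five-point control therefore has error between $ch^{5/2}$ and $Ch^{5/2}$ for all small $h$. After smoothing, its error is $O(h^4)$.

### 5.2. Example 2

A common way to build a test problem is to prescribe smooth $y$ and $p$ and to compute both $f$ and $y_d$ from (2.1). Suppose that $y$ and $p$ are sine polynomials and that parts (i), (iii) and (iv) of Assumption 2.1 hold. Then
$$
f=-\Delta y+S(y)-u
$$
has a kink that exactly cancels the kink of $u$, so $f\notin\mathcal X$.

Here $N(z)=-\Delta z$ is a sine polynomial. A plain scheme with $B=0$ has $\|\rho\|=O(h^4)$, and the proof of Lemma 3.6 gives fourth-order convergence. Such a test cannot reveal the barrier, even though its bounds are active.

## 6. Conclusion

With active control bounds and sufficiently smooth data, the accuracy of a nodal scheme is limited by the way the switching curve meets the grid. For every regular switching curve, no scheme of Definition 2.1 and no extrapolation with fixed weights has order above $5/2$. For nonresonant curves this order is attained, and (4.2) gives the term responsible for it. Replacing $\Phi$ by $\Phi_{h^\gamma}$ restores order four for the control, including for the five-point scheme with one Richardson step.

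The analysis uses constant bounds and data that vanish on $\partial\Omega$, and its constants depend on $\alpha$. For resonant curves, Theorem 4.1 reduces the error of the plain scheme to the measure $\mu_n$, but we have not determined the exact order.

## References

[1] S. Chen, X. Chen, An inexact semismooth Newton-Krylov method for semilinear elliptic optimal control problem, arXiv:2511.10058 (2025).

[2] J. Liu, M. Xiao, A new semi-smooth Newton multigrid method for control-constrained semi-linear elliptic PDE problems, J. Global Optim. 64 (2016).

[3] A. Borzì, K. Kunisch, A multigrid scheme for elliptic constrained optimal control problems, Comput. Optim. Appl. 31 (2005).

[4] M. Hinze, A variational discretization concept in control constrained optimization: the linear-quadratic case, Comput. Optim. Appl. 30 (2005).

[5] C. Meyer, A. Rösch, Superconvergence properties of optimal control problems, SIAM J. Control Optim. 43 (2004).

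[6] A. Borzì, High-order discretization and multigrid solution of elliptic nonlinear constrained optimal control problems, J. Comput. Appl. Math. 200 (2007).

[7] D. Sevilla, D. Wachsmuth, Polynomial integration on regions defined by a triangle and a conic, Proc. ISSAC (2010).

[8] A. Rösch, G. Wachsmuth, Mass lumping for the optimal control of elliptic partial differential equations, SIAM J. Numer. Anal. 55 (2017).

[9] D. G. Kendall, On the number of lattice points inside a random oval, Quart. J. Math. 19 (1948).

[10] E. Hlawka, Über Integrale auf konvexen Körpern I, Monatsh. Math. 54 (1950).

[11] P. Bleher, On the distribution of the number of lattice points inside a family of convex ovals, Duke Math. J. 67 (1992).

[12] Y. Colin de Verdière, Nombre de points entiers dans une famille homothétique de domaines de $\mathbb R^n$, Ann. Sci. École Norm. Sup. 10 (1977).

[13] I. Navot, An extension of the Euler–Maclaurin summation formula to functions with a branch singularity, J. Math. and Phys. 40 (1961).

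[14] H.-O. Kreiss, V. Thomée, O. Widlund, Smoothing of initial data and rates of convergence for parabolic difference equations, Comm. Pure Appl. Math. 23 (1970).

[15] M. Methfessel, A. T. Paxton, High-precision sampling for Brillouin-zone integration in metals, Phys. Rev. B 40 (1989).

[16] É. Cancès, V. Ehrlacher, D. Gontier, A. Levitt, D. Lombardi, Numerical quadrature in the Brillouin zone for periodic Schrödinger operators, Numer. Math. 144 (2020); arXiv:1805.07144.

[17] F. Tröltzsch, *Optimal Control of Partial Differential Equations*, American Mathematical Society, 2010.

[18] E. M. Stein, *Harmonic Analysis*, Princeton University Press, 1993.

[19] F. W. J. Olver, *Asymptotics and Special Functions*, Academic Press, 1974.
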